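# Katz Centrality-Based Security Assessment of Positive Networks without a Robustness Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the worst-case disruption that stealthy non-negative attacks cause, over an infinite horizon, in a strongly connected positive network. Nguyen, Anand and Teixeira showed that it equals three semidefinite programs (SDPs), one built from Katz centrality, when a robustness condition holds. We observe that this condition leaves every monitor constraint inactive, and we make four contributions. (i) For energy-bounded attacks, we replace it by a strictly weaker condition, which is also necessary under a connectivity assumption. (ii) With no robustness condition, we show that a copositive Katz program determines the disruption up to a time-scale ratio of the network, and that this factor is optimal up to a constant. A larger program, whose order depends on the network only through a time-scale ratio, attains any prescribed relative accuracy. (iii) On Erdős–Rényi digraphs with $N$ nodes, fixed edge probability, unit weights and bounded self-loop gains, a closed-form Katz expression has relative error $O(1/N)$ with high probability. (iv) When the number of attack nodes is unrestricted, every constant-factor approximation is NP-hard.

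## I. Introduction

Water, traffic and energy infrastructures are often modeled as positive networks. Their operators need to know how much damage false data can do before an alarm is raised. The output-to-output gain [2] measures this damage, but its standard computation uses a matrix variable of the size of the network.

Several works reduce this cost. The study [3] uses diagonal storage functions and the Kalman–Yakubovich–Popov lemma for positive systems [4], under a robustness condition. Arnström and Teixeira [5] compute a regularized gain for signed attacks and one detector, and report that diagonal storage can be very inaccurate. Linear programs are available for linear costs [6], [7, Theorem 17]. For quadratic costs and non-negative inputs, Anand and Teixeira [7, Theorem 15] give a scalable SDP upper bound. Copositive multipliers for non-negative inputs are used by Ebihara et al. [8] to bound induced norms.

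The closest result is Theorem 1 of Nguyen, Anand and Teixeira [1]. Under a robustness condition, it identifies the worst-case disruption with a full SDP, a diagonal SDP and a small SDP built from Katz centrality [9]. As shown below, that condition implies that no admissible attack can raise an alarm. The case in which monitoring matters is therefore left open, and we know of no accuracy guarantee for it in the works above.

We address that case for strongly connected networks, non-negative attacks and an infinite horizon. The contributions are as follows.

- For energy-bounded attacks, the equalities of [1, Theorem 1] hold under a weaker threshold condition. If a connected set of unmonitored nodes contains an out-neighbor of every attack node, this condition is also necessary (Theorem 1).
- For all thresholds and energy bounds, a copositive Katz program is accurate within an explicit time-scale ratio (Theorem 2). In particular, one monitor always makes the disruption finite.
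- A refined copositive program attains any relative accuracy. Its order depends only on that accuracy, the number of attack nodes and a time-scale ratio (Theorem 3).
- In networks with strongly overlapping neighborhoods and small self-loop gains, a closed form is nearly exact (Theorem 4). In general, constant-factor approximation is NP-hard (Theorem 5).

Section II formulates the problem. Section III gives the assessment results, and Section IV treats the closed form and the hardness. Section V contains examples, and Section VI concludes. The theorems are proved in the appendices.

**Notation:** Inequalities between vectors or matrices are entrywise, and $\succeq$ is the semidefinite order. We write $|\cdot|$ for the Euclidean norm or cardinality, $\|\cdot\|_2$ for the spectral norm, and $\|\cdot\|$ for the $\mathcal L_2[0,\infty)$ norm. The non-negative $\mathcal L_2$ signals form the cone $\mathcal L_2^+$. Signals vanish for $t<0$, $*$ is convolution, and $\phi_\lambda(t)=e^{-\lambda t}$ for $t\ge0$. The all-ones vector is $\mathbf 1$, and $\inf\emptyset=\infty$.

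## II. Problem Formulation

This section recalls the model of [1], introduces the Katz quantities and states the problems.

### A. Positive networks under attacks

Consider a strongly connected digraph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. Its adjacency matrix $A\ge0$ has zero diagonal, and $A_{ij}>0$ means an edge from $j$ to $i$. Given self-loop gains $\theta_i>0$, put
$$D=\operatorname{diag}(A\mathbf 1+\theta),\qquad L=D-A,\qquad d=\max_iD_{ii}.$$
Let $\mathcal A,\mathcal M\subseteq\mathcal V$ be non-empty sets of attack and monitor nodes, with $\alpha=|\mathcal A|$. Let $E_{\mathcal A}$ collect the columns of $I$ indexed by $\mathcal A$, and let $B=AE_{\mathcal A}$. The attacked network is
$$\dot x=-Lx+B\zeta,\qquad x(0)=0. \tag{1}$$
Thus $x=g*\zeta$ with $g(t)=e^{-Lt}B$.

The matrix $L$ is an irreducible nonsingular M-matrix. Hence $-L$ is Hurwitz and has a diagonal Lyapunov matrix, $L^{-1}>0$, and $L^{-1}\ge I/d$ [10]. Also $e^{-Lt}\ge e^{-dt}e^{At}\ge e^{-dt}I$ for $t\ge0$. For $\zeta\ge0$, real $t$ and $s\ge0$, this gives
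$$g(t+s)\ge e^{-ds}g(t),\qquad x(t+s)\ge e^{-ds}x(t). \tag{2}$$

### B. Adversary model

Fix $W=\operatorname{diag}(w_i)$ with $w_i>0$, alarm thresholds $\delta_m>0$ and $\epsilon\ge0$. The worst-case disruption is
$$Q=\sup\big\{\|Wx\|^2:\ \zeta\in\mathcal L_2^+,\ \|x_m\|\le\delta_m\ (m\in\mathcal M),\ \epsilon\|\zeta_a\|^2\le1\ (a\in\mathcal A)\big\}. \tag{3}$$
Allowing locally square-integrable $\zeta\ge0$ gives the same value, by truncation and monotone convergence.

For multipliers $\gamma,\psi\ge0$, define the cost and the supply rate
$$c=\sum_m\gamma_m\delta_m^2+\sum_a\psi_a,\qquad \sigma(x,u)=\sum_m\gamma_mx_m^2+\epsilon\sum_a\psi_au_a^2-|Wx|^2 .$$
The value $\Gamma_{\rm full}$ is the infimum of $c$ such that some $P\succeq0$ satisfies
$$2x^\top P(-Lx+Bu)\le\sigma(x,u)\quad\text{for all }x\in\mathbb R^N,\ u\in\mathbb R^\alpha. \tag{4}$$
Restricting $P$ to be diagonal gives $\Gamma_{\rm diag}$.

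### C. Katz-like centrality measures

Define
$$K(s)=(L+sI)^{-1}B,\qquad K=K(0)=\sum_{i\ge1}(D^{-1}A)^iE_{\mathcal A}>0,\qquad k=K\mathbf 1 .$$
The matrices $K_WE_{\mathcal A}$ and $K_\delta E_{\mathcal A}$ of [1] are $WK$ and $\operatorname{diag}(\delta)^{-1}K$.

**Definition 1 (Katz programs).** Let $\epsilon_\star=\max_{m\in\mathcal M}k_m^2/\delta_m^2$, and set
$$\begin{aligned}
\Gamma_{\text{non-}P}&=\inf\{c:\ \sigma(Ku,u)\ge0\ \text{ for all }u\in\mathbb R^\alpha\},\\
\Gamma_+&=\inf\{c:\ \sigma(Ku,u)\ge0\ \text{ for all }u\in\mathbb R^\alpha_{\ge0}\},\\
\Gamma_0&=|Wk|^2/\max\{\epsilon,\epsilon_\star\}.
\end{aligned}$$

The first is the small SDP of [1]. The second asks the same $\alpha\times\alpha$ matrix to be copositive rather than semidefinite.

**Definition 2 (Time scales).** Set
$$T_W=\|WL^{-1}W^{-1}\|_2,\qquad T_{\mathcal M}=\max_{m\in\mathcal M,\,a\in\mathcal A}\frac{(L^{-1}K)_{ma}}{K_{ma}} .$$

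Since $\int g\,dt=K$ and $\int t\,g\,dt=L^{-1}K$, the number $T_{\mathcal M}$ is the largest mean delay from an attack node to a monitor. If $A\mathbf 1=A^\top\mathbf 1$, then $L+L^\top\succeq2\theta_{\min}I$. In that case $T_W\le w_{\max}/(w_{\min}\theta_{\min})$ for every $N$.

Let $Q_\infty$ be the value of (3) without monitors. Theorem 1 of [1] states that
$$Q_\infty\le\min_iw_i^2\,\min_{m\in\mathcal M}\delta_m^2 \tag{5}$$
implies
$$Q=\Gamma_{\rm full}=\Gamma_{\rm diag}=\Gamma_{\text{non-}P}. \tag{6}$$

**Problem 1 (Exact range).** Determine when (6) holds.

**Problem 2 (General assessment).** Evaluate $Q$ by a small program with guaranteed accuracy, without assuming (5).

## III. Security Assessment without Robustness

We first treat Problem 1. We then address Problem 2, with the Katz matrix alone and afterwards to arbitrary accuracy.

### A. The range of the SDP equalities

For $\zeta\in\mathcal L_2^+$, write
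$$J(\zeta)=\|Wx\|^2,\qquad F(\zeta)=\sum_m\gamma_m\|x_m\|^2+\epsilon\sum_a\psi_a\|\zeta_a\|^2 .$$
The next lemma uses the time-shift argument of Megretski and Treil [11], which preserves non-negativity.

**Lemma 1 (Duality and ordering).** One has $Q=\inf\{c: J\le F\text{ on }\mathcal L_2^+\}$. Moreover,
$$\Gamma_0\le\Gamma_+\le Q\le\Gamma_{\rm full}\le\Gamma_{\rm diag},\qquad \Gamma_+\le\Gamma_{\text{non-}P}\le\Gamma_{\rm full}. \tag{7}$$

*Proof.* If $J\le F$, every attack feasible in (3) has $J\le c$, so $Q\le c$.

Conversely, suppose $Q<\infty$. Let $f_i(\zeta)$ list the quantities $\|x_m\|^2/\delta_m^2$ and $\epsilon\|\zeta_a\|^2$. Let $\mathcal C$ be the closure of the set of vectors $(J(\zeta)-Qf_i(\zeta))_i$, $\zeta\in\mathcal L_2^+$. This cone is convex, because all cross terms for $\zeta+\zeta'(\cdot-t)$ vanish as $t\to\infty$. By homogeneity $J\le Q\max_if_i$, so $\mathcal C$ misses the open positive orthant. Separation gives a probability vector $(p_i)$ with $J\le Q\sum_ip_if_i$. These are multipliers of cost $Q$.

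For $u\ge0$, the *slow attack* $\zeta=H^{-1/2}u\,1_{[0,H]}$ satisfies $\|\zeta_a\|=u_a$, and $\|x_j\|\to(Ku)_j$ as $H\to\infty$. Hence $J\le F$ implies $\sigma(Ku,u)\ge0$, which gives $\Gamma_+\le Q$. Testing $u=\mathbf 1/\sqrt{\max\{\epsilon,\epsilon_\star\}}$ gives $\Gamma_0\le\Gamma_+$. Integrating (4) gives $Q\le\Gamma_{\rm full}$, and setting $x=Ku$ in (4) gives $\Gamma_{\text{non-}P}\le\Gamma_{\rm full}$. The remaining inequalities are inclusions of feasible sets. ∎

For $\epsilon>0$, consider
$$\Xi=\{\xi\ge0:\ L\xi\le\epsilon^{-1/2}B\mathbf 1,\ \ \xi_m\le\delta_m\ (m\in\mathcal M)\}.$$
Every element satisfies $\xi\le k/\sqrt\epsilon$. The set is compact and, since $A\ge0$, closed under entrywise maxima. It therefore has a greatest element $\xi^\star$, which is positive because small multiples of $k$ lie in $\Xi$. Also,
$$(L\xi^\star)_j=\epsilon^{-1/2}(B\mathbf 1)_j\qquad(j\notin\mathcal M), \tag{8}$$
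since otherwise $\xi_j^\star$ could be increased. Thus $\xi^\star$ is a Katz score capped at the monitors, like the clearing vectors of [12].

**Theorem 1 (Exact range).** Let $\epsilon>0$.

(a) $\Gamma_{\rm diag}=|W\xi^\star|^2$.

(b) If $\epsilon\ge\epsilon_\star$, every quantity in (7) equals $|Wk|^2/\epsilon$. In particular, (6) holds.

(c) Suppose some $\mathcal U\subseteq\mathcal V\setminus\mathcal M$ induces a weakly connected subgraph and contains an out-neighbor of every attack node. If $\epsilon<\epsilon_\star$, then $\Gamma_{\rm full}<\Gamma_{\rm diag}$. For such networks, (6) therefore holds if and only if $\epsilon\ge\epsilon_\star$.

*Proof.* See Appendix A. ∎

**Remark 1.** Young's inequality gives $\|x_j\|\le k_j/\sqrt\epsilon$ under the energy bound, and slow attacks approach equality. Hence $Q\le Q_\infty=|Wk|^2/\epsilon$. Condition (5) therefore forces
$$\epsilon\ \ge\ \frac{|k|^2}{\max_{m\in\mathcal M}k_m^2}\,\epsilon_\star\ >\ \epsilon_\star . \tag{9}$$
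So Theorem 1(b) strictly extends [1, Theorem 1], by a factor of order $N$ in Example 1. The inequality $\epsilon\ge\epsilon_\star$ says exactly that no attack within the energy bound raises an alarm. Under the assumption in (c), then, (6) fails as soon as an alarm is possible.

### B. Two-sided Katz bounds

A non-negative signal cannot have much high-frequency energy without also having low-frequency energy. This is the principle behind Wiener's inequality for positive definite functions [13]. The following lemma is a network version, in terms of Katz matrices with shifted attenuation.

**Lemma 2 (Shifted Katz bounds).** Let $0<\lambda<1/T_W$, $\zeta\in\mathcal L_2^+$ and $v=\lambda\phi_\lambda*\zeta$. For every node $j$,
$$\|(K(\lambda)v)_j\|^2\ \le\ \|x_j\|^2\ \le\ \frac d\lambda\,\|(K(-\lambda)v)_j\|^2 . \tag{10}$$

*Proof.* Let $z=\lambda\phi_\lambda*x=g*v$, so that $\|z_j\|\le\|x_j\|$. Since $v(r+s)\ge e^{-\lambda s}v(r)$ for $s\ge0$, all $t,t'\ge0$ satisfy
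$$\int_{\mathbb R} v_a(r-t)v_b(r-t')\,dr=\int_{\mathbb R} v_a(r+t')v_b(r+t)\,dr\ge e^{-\lambda(t+t')}\langle v_a,v_b\rangle .$$
Multiply by $g_{ja}(t)g_{jb}(t')$, integrate, and sum over $a,b$. This gives $\|z_j\|^2\ge\|(K(\lambda)v)_j\|^2$, proving the lower bound.

For the upper bound, note that $\dot z=\lambda(x-z)=-Lz+Bv$. Also, $(L-\lambda I)^{-1}=\sum_{i\ge0}\lambda^iL^{-i-1}\ge I/d$. Therefore
$$K(-\lambda)v=z+\lambda(L-\lambda I)^{-1}x\ \ge\ z+\tfrac\lambda d\,x\ \ge0 .$$
Since $\int z_j\dot z_j\,dt=0$, and by (2),
$$\|z_j\|^2=\langle z_j,x_j\rangle=\int_0^\infty\lambda e^{-\lambda s}\int x_j(t)x_j(t+s)\,dt\,ds\ge\frac{\lambda}{\lambda+d}\|x_j\|^2 .$$
Hence $\|(K(-\lambda)v)_j\|^2\ge(1+2\lambda/d)\|z_j\|^2\ge(\lambda/d)\|x_j\|^2$. ∎

**Theorem 2 (Katz assessment without robustness).** For every network (1), all $W$ and $\delta$, and every $\epsilon\ge0$,
$$\Gamma_+\ \le\ Q\ \le\ \tfrac{27}{4}\,d\,(T_W+T_{\mathcal M})\,\Gamma_+\ <\ \infty . \tag{11}$$
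The constant $27/4$ cannot be replaced by a number below $1/2$.

*Proof.* See Appendix B and Example 2. ∎

For $\alpha\le4$, every copositive matrix is a semidefinite matrix plus a non-negative one [14], so $\Gamma_+$ is an SDP. For larger $\alpha$, that SDP bounds $\Gamma_+$ from above and can still be used in the upper bound on $Q$.

**Remark 2.** Suppose $\epsilon=0$, $B$ has full column rank and $|\mathcal M|<\alpha$. Then $\Gamma_{\text{non-}P}=\infty$ by [1, Theorem 2], and by (7) the other two SDPs are infinite as well. In [1, Remark 3] this is interpreted as unbounded disruption. By (11), that interpretation does not apply to the non-negative, infinite-horizon metric (3).

### C. Assessment to arbitrary accuracy

The gap in (11) closes once the attack may vary over finitely many time steps. Let $\mathcal S_{n,h}$ be the set of non-negative attacks that are constant on each interval $[ih,(i+1)h)$, $0\le i<n$, and vanish afterwards. Define
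$$\Gamma_{n,h}=\inf\{c:\ J\le F\text{ on }\mathcal S_{n,h}\}.$$
This program has the same $|\mathcal M|+\alpha$ variables as $\Gamma_+$ and one copositivity constraint of order $n\alpha$.

**Theorem 3 (Arbitrary accuracy).** For every network (1), all $W$ and $\delta$, and all $\epsilon\ge0$, $n\ge1$ and $h>0$,
$$\Big(1-4dh-\frac{2\pi^2T_W^2}{(nh)^2}\Big)Q\ \le\ \Gamma_{n,h}\ \le\ Q . \tag{12}$$
In particular, for $0<\eta<1$, the choice $h=\eta/(6d)$ and $n=\lceil47\,dT_W\,\eta^{-3/2}\rceil$ gives
$$(1-\eta)Q\le\Gamma_{n,h}\le Q .$$

*Proof.* See Appendix C. ∎

The number of steps does not depend on $\mathcal M$, $\delta$ or $\epsilon$, and it depends on the network only through $dT_W$. For weight-balanced graphs with bounded $d/\theta_{\min}$ and $w_{\max}/w_{\min}$, it is bounded independently of $N$. As with $K$, forming the coefficients still requires linear algebra in dimension $N$.

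**Remark 3 (A linear program).** Let $q=n\alpha$. As functions of the step heights $u\in\mathbb R^q_{\ge0}$, both $J$ and $F$ are quadratic forms with non-negative coefficients, and $\sqrt J$ is a seminorm. Scale the coordinates so that $J=1$ at each unit vector. If $J(u)=1$, then $u\le\mathbf 1$. Rounding $u$ down to the grid of mesh $\eta/q$ lowers $\sqrt J$ by at most $\eta$ and does not increase $F$. Imposing $J\le F$ only on this grid therefore gives a linear program with at most $(1+q/\eta)^q$ such constraints and value in $[(1-\eta)^2\Gamma_{n,h},\Gamma_{n,h}]$.

## IV. Closed-Form Assessment and Computational Limits

This section identifies networks where no optimization is needed, and then shows that the general problem is hard.

### A. Networks with overlapping neighborhoods

Let $\bar a=\max_{i,j}A_{ij}$, $\bar\theta=\max_i\theta_i$ and
$$\mu=\min_{i,j}\ \min\Big\{\sum_l\min(A_{il},A_{jl}),\ \frac{(A^2)_{ij}}{\bar a}\Big\}.$$
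For unit weights, the two terms count common in-neighbors and two-step walks.

**Theorem 4 (Closed form).** Suppose $\mu\ge\bar\theta$, and let $\kappa=1+11\,\bar\theta d^2/\mu^3$. Then $k_i\le\kappa k_j$ for all $i,j$. Moreover, for all $\mathcal A,\mathcal M,W,\delta$ and $\epsilon\ge0$,
$$\frac{|Wk|^2}{\max\{\epsilon,\epsilon_\star\}}\ \le\ Q\ \le\ \kappa^4\,\frac{|Wk|^2}{\max\{\epsilon,\epsilon_\star\}} . \tag{13}$$

*Proof.* See Appendix D. ∎

**Remark 4 (Allocation).** Under the hypothesis of Theorem 4, assign a threshold to every node and let $m_0$ have the smallest one. Every monitor set satisfies $\epsilon_\star(\mathcal M)\le\kappa^2\epsilon_\star(\{m_0\})$. By (13), $Q(\{m_0\})\le\kappa^6Q(\mathcal M)$ for every attack set. Thus one monitor is nearly optimal when $\kappa$ is close to one.

### B. Hardness for many attack nodes

**Theorem 5 (Hardness).** For every constant $C\ge1$, approximating $Q$ within a factor $C$ is NP-hard when $\alpha$ is part of the input. This holds even if $W=I$, $\epsilon=1$, $dT_W\le2$ and $B$ has full column rank.

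*Proof.* See Appendix E. ∎

Unless P = NP, the copositive program of Theorem 3 therefore cannot be replaced by one that is built and solved in polynomial time.

## V. Examples

The following examples are analytical. They illustrate the size of the improvement and the role of the assumptions.

**Example 1 (Erdős–Rényi digraphs).** Include each edge independently with fixed probability $p>0$ and unit weight, and let $\bar\theta$ be bounded. Each count in $\mu$ is a sum of at least $N-2$ independent indicators of mean at least $p^2$. By Hoeffding's inequality and a union bound, $\mu\ge p^2N/2$ with probability $1-e^{-\Omega(N)}$. On this event the graph is strongly connected, and $d\le N+\bar\theta$ gives $\kappa=1+O(1/N)$. Hence
$$Q=\big(1+O(1/N)\big)\,\frac{|Wk|^2}{\max\{\epsilon,\epsilon_\star\}}$$
simultaneously for all $\mathcal A,\mathcal M,W,\delta,\epsilon$. The implied constant depends only on $p$ and the bound on $\bar\theta$.

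If $|\mathcal M|<p^2N/2$, every ordered pair of nodes is joined by a two-step walk through an unmonitored node. Theorem 1(c) then applies with $\mathcal U=\mathcal V\setminus\mathcal M$. So for $\epsilon>0$, (6) holds exactly when $\epsilon\ge\epsilon_\star$. By (9), condition (5) requires $\epsilon\ge(N/\kappa^2)\epsilon_\star$.

**Example 2 (The time-scale factor is needed).** Take $N=3$, $\mathcal A=\{1\}$, $\mathcal M=\{3\}$, $W=I$, $\epsilon=0$ and $D=\operatorname{diag}(1,\ell,1)$ with $\ell\ge1$. For small $\nu>0$, let the edges have weights $A_{12}=A_{13}=A_{21}=\nu$ and $A_{31}=\nu^2$, and let $\delta_3=\nu$. The impulse responses satisfy
$$g_1(t)=O(\nu^2)e^{-t/2},\qquad g_2=\nu(\phi_\ell+\phi_\ell*g_1),\qquad g_3=\nu^2(\phi_1+\phi_1*g_1).$$
As $\nu\to0$, we get $\Gamma_+=\delta_3^2|k|^2/k_3^2\to\ell^{-2}$, and both $T_W$ and $T_{\mathcal M}$ tend to $1$. Narrow pulses give $Q\ge\delta_3^2\|g_2\|^2/\|g_3\|^2\to\ell^{-1}$. Thus $\liminf Q/\Gamma_+\ge\ell$, while $d(T_W+T_{\mathcal M})\to2\ell$.

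**Example 3 (Theorem 1(c) needs an assumption).** Take a two-node cycle with $\mathcal A=\{1\}$ and $\mathcal M=\{2\}$. The first row in the definition of $\Xi$ reads $\xi_1\le k_1\xi_2/k_2$. Hence $\xi^\star\le k/\sqrt{\max\{\epsilon,\epsilon_\star\}}$ and $\Gamma_{\rm diag}\le\Gamma_0$. By (7), the equalities (6) hold for every $\epsilon>0$.

## VI. Conclusion

We weakened the robustness condition of [1] to a threshold that is exact under a connectivity assumption. Without any robustness condition, a copositive Katz program determines the infinite-horizon disruption up to a time-scale ratio, and a refinement attains any relative accuracy. A closed form suffices when neighborhoods overlap strongly and self-loop gains are small. With many attack nodes, the general problem is NP-hard to approximate. The best constant in (11), which lies between $1/2$ and $27/4$, remains open.

## Appendix A. Proof of Theorem 1

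Both SDPs are strictly feasible. Indeed, take a diagonal $P\succ0$ with $L^\top P+PL\succ W^2$, any $\gamma>0$ and large $\psi$. Their duals therefore attain the primal values.

Write the dual variable as the Gram matrix of vectors $y_j$ ($j\in\mathcal V$) and $z_a$ ($a\in\mathcal A$). Put
$$f_i=-\sum_lL_{il}y_l+\sum_aB_{ia}z_a,\qquad S_{ij}=\langle f_i,y_j\rangle+\langle y_i,f_j\rangle .$$
Both duals maximize $\sum_jw_j^2|y_j|^2$ subject to $|y_m|\le\delta_m$ and $\epsilon|z_a|^2\le1$. The full dual also requires $S\succeq0$. The diagonal dual requires only $S_{jj}\ge0$ for all $j$.

(a) We pass to the lengths of the vectors, as in Kim and Kojima [15]. From $S_{jj}\ge0$,
$$D_{jj}|y_j|^2\le\sum_lA_{jl}\langle y_l,y_j\rangle+\sum_aB_{ja}\langle z_a,y_j\rangle\le|y_j|\Big(\sum_lA_{jl}|y_l|+\epsilon^{-1/2}(B\mathbf 1)_j\Big). \tag{14}$$
Thus $(|y_j|)_j\in\Xi$, the $j$-th row inequality being trivial when $y_j=0$. Hence $|y_j|\le\xi_j^\star$. Conversely, the scalars $y_j=\xi_j^\star$ and $z_a=\epsilon^{-1/2}$ are feasible for the diagonal dual.

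(b) By (a), $\Gamma_{\rm diag}\le|Wk|^2/\epsilon=\Gamma_0$. Now apply (7).

(c) Suppose $\Gamma_{\rm full}=\Gamma_{\rm diag}$, and take an optimizer of the full dual. Since all $w_j>0$, it satisfies $|y_j|=\xi_j^\star>0$ for every $j$.

For $j\notin\mathcal M$, (8) forces equality throughout (14). So $y_l$ is a positive multiple of $y_j$ whenever $A_{jl}>0$, and $z_a=\epsilon^{-1/2}y_j/|y_j|$ whenever $B_{ja}>0$. In particular, $f_j=0$.

By weak connectivity, the vectors $y_j$ with $j\in\mathcal U$ share one unit direction $\hat y$. Every attack node has an out-neighbor in $\mathcal U$, so $z_a=\epsilon^{-1/2}\hat y$ for all $a$.

Fix $j\in\mathcal U$. Since $S\succeq0$ and $S_{jj}=0$, we have $0=S_{ij}=\langle f_i,y_j\rangle$ for all $i$. The vector $r=(\langle y_i,\hat y\rangle)_i$ therefore solves $Lr=\epsilon^{-1/2}B\mathbf 1$, so $r=k/\sqrt\epsilon$. It follows that $k_m/\sqrt\epsilon\le|y_m|\le\delta_m$ for all $m\in\mathcal M$. This is $\epsilon\ge\epsilon_\star$. ∎

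## Appendix B. Proof of Theorem 2

The lower bound is in (7). For a monitor $m$ and $u\ge0$, the triangle inequality gives
$$|WKu|\le\Big(\max_a\frac{|WK_{\cdot a}|}{K_{ma}}\Big)(Ku)_m .$$
Since $K>0$, this shows $\Gamma_+<\infty$.

Let $(\gamma,\psi)$ be feasible for $\Gamma_+$. Put $T=T_W+T_{\mathcal M}$ and $\lambda=1/(3T)$, and take $\zeta,v$ as in Lemma 2. The inequality $e^{-\lambda t}\ge1-\lambda t$ gives $K_{ma}(\lambda)\ge(1-\lambda T_{\mathcal M})K_{ma}$ for $m\in\mathcal M$. Integrate $\sigma(Kv(t),v(t))\ge0$, and use $\|v_a\|\le\|\zeta_a\|$ and the lower bound in (10). This yields
$$\|WKv\|^2\le(1-\lambda T_{\mathcal M})^{-2}F(\zeta).$$
Next, $WK(-\lambda)=(I-\lambda WL^{-1}W^{-1})^{-1}WK$. The upper bound in (10) therefore gives
$$J(\zeta)\le\frac d\lambda(1-\lambda T_W)^{-2}\|WKv\|^2 .$$
Since $(1-\lambda T_W)(1-\lambda T_{\mathcal M})\ge1-\lambda T=2/3$, we obtain $J\le\frac{27}4dT\,F$ on $\mathcal L_2^+$. Hence $Q\le\frac{27}4dT\,c$. Take the infimum over $(\gamma,\psi)$. ∎

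## Appendix C. Proof of Theorem 3

Lemma 1 gives $\Gamma_{n,h}\le Q$. For the other bound, assume that the factor in (12) is positive. Let $(\gamma,\psi)$ be feasible for $\Gamma_{n,h}$, and put $H=nh$. We use the representation
$$\|x_j\|^2=\sum_{a,b}\iint R^j_{ab}(t-t')\,\zeta_a(t)\zeta_b(t')\,dt\,dt', \tag{15}$$
where
$$R^j_{ab}(t-t')=\int g_{ja}(r-t)\,g_{jb}(r-t')\,dr\ \ge0 .$$

*Step 1: attacks of duration $H$.* Applying (2) to one factor or the other gives $R^j_{ab}(\tau+s)\ge e^{-d|s|}R^j_{ab}(\tau)$ for all real $\tau,s$. On a product of two intervals of length $h$, the kernel in (15) therefore varies by a factor of at most $e^{2dh}$.

Let $\zeta\in\mathcal L_2^+$ be supported in $[0,H]$, and let $\bar\zeta\in\mathcal S_{n,h}$ be its average on each step. The two signals have the same integral on each step. So their state energies at each node differ by a factor of at most $e^{2dh}$. Also $\|\bar\zeta_a\|\le\|\zeta_a\|$. Thus
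$$e^{-2dh}J(\zeta)\le J(\bar\zeta)\le F(\bar\zeta)\le e^{2dh}F(\zeta). \tag{16}$$
By time invariance, $e^{-4dh}J\le F$ for every attack supported in an interval of length $H$.

*Step 2: localization.* We use a sliding window, as in the IMS localization formula [16]. Let $\chi(t)=\sqrt{2/H}\sin(\pi t/H)$ on $[0,H]$, and $\chi=0$ elsewhere. Then $\|\chi\|=1$ and $\|\dot\chi\|=\pi/H$. Its autocorrelation $\Lambda$ satisfies $0\le\Lambda\le1$ and
$$1-\Lambda(\tau)=\tfrac12\int_{\mathbb R}|\chi(t+\tau)-\chi(t)|^2dt\le\frac{\pi^2\tau^2}{2H^2}.$$

For $\zeta\in\mathcal L_2^+$ and $s\in\mathbb R$, let $\zeta^s=\chi(\cdot-s)\zeta$. Integration over $s$ recovers the attack energies, and it inserts the factor $\Lambda(t-t')$ into (15). All terms in (15) are non-negative, so
$$\int F(\zeta^s)\,ds\le F(\zeta),\qquad \int J(\zeta^s)\,ds\ge J(\zeta)-\frac{\pi^2}{2H^2}\sum_jw_j^2V_j . \tag{17}$$
Here $V_j$ is the right-hand side of (15) with the extra factor $(t-t')^2$.

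For $r\ge\max\{t,t'\}$, one has $(t-t')^2\le(r-t)^2+(r-t')^2$. Hence $V_j\le2\langle x_j,y_j\rangle$ with $y=(t^2g)*\zeta$. Laplace transforms show that $y=2(te^{-Lt})*x$. With $\xi_j=\|x_j\|$, Young's inequality gives $\|y_j\|\le2(L^{-2}\xi)_j$. Therefore
$$\sum_jw_j^2V_j\le4(W\xi)^\top(WL^{-1}W^{-1})^2W\xi\le4T_W^2J(\zeta).$$

*Step 3: conclusion.* Apply Step 1 to each $\zeta^s$ and use (17). This gives
$$e^{-4dh}\big(1-2\pi^2T_W^2/H^2\big)J\le F\quad\text{on }\mathcal L_2^+ .$$
The factor is at least the one in (12), and $F\le c$ on the feasible set of (3). This proves (12). For the stated $h$ and $n$, one has $4dh=2\eta/3$ and $2\pi^2T_W^2/H^2\le72\pi^2\eta/47^2<\eta/3$. ∎

## Appendix D. Proof of Theorem 4

Fix $\zeta\in\mathcal L_2^+$. Put
$$\underline x=\min_jx_j,\qquad o=\max_jx_j-\underline x,\qquad b=\mathbf 1^\top\zeta,\qquad\rho=\bar\theta/\mu\le1,\qquad q=e\,d/\mu .$$

*The spread.* We use the contraction argument behind Dobrushin's coefficient [17]. For almost every $t$, with $i$ a maximizing and $j$ a minimizing node,
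$$\dot o\le\theta_jx_j-\sum_l\big[A_{il}(x_i-x_l)+A_{jl}(x_l-x_j)\big]+(B\zeta)_i\le\bar\theta\,\underline x-\mu o+\bar ab .$$
With $y=\bar a\,\phi_\mu*b$, every node $l$ therefore satisfies
$$0\le x_l\le\underline x+y+\bar\theta\,\phi_\mu*\underline x . \tag{18}$$

*The minimum.* Since $L\mathbf 1\le\bar\theta\mathbf 1$, we have $e^{-Ls}\mathbf 1\ge e^{-\bar\theta s}\mathbf 1$. Hence $\underline x(t+s)\ge e^{-\bar\theta s}\underline x(t)$ for $s\ge0$. Moreover, $g(1/d)\ge AB/(ed)$, and all entries of this matrix are at least $\bar a/q$. So $g_{ja}(t+1/d)\ge(\bar a/q)e^{-\bar\theta t}$ for $t\ge0$, and
$$\bar a\,\|\phi_{\bar\theta}*b\|\le q\|\underline x\| . \tag{19}$$

*Comparison.* One has $\|\phi_\lambda*b\|^2=\frac1{2\lambda}\iint e^{-\lambda|t-t'|}b(t)b(t')\,dt\,dt'$. Since $b\ge0$ and $\mu\ge\bar\theta$, (19) gives $\|y\|^2\le\rho q^2\|\underline x\|^2$. The decay bound on $\underline x$, Young's inequality and (19) give
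$$\langle\underline x,y\rangle\le2\bar\theta\,\langle\underline x,\phi_{\bar\theta}*y\rangle\le2\rho q\|\underline x\|^2 .$$
Let $\omega=\bar\theta d^2/\mu^3$. Since $d\ge\mu$, we have $\rho\le\omega$ and $4\rho q+\rho q^2\le19\omega$. By (18),
$$\|x_l\|\le\big(\sqrt{1+19\omega}+\omega\big)\|\underline x\|\le\kappa\|x_i\|\quad\text{for all }i,l .$$
Slow attacks with $u=\mathbf 1$ then give $k_l\le\kappa k_i$.

Let $m$ attain $\epsilon_\star$. Every feasible attack satisfies
$$\|x_l\|\le\kappa\delta_m=\kappa k_m/\sqrt{\epsilon_\star}\le\kappa^2k_l/\sqrt{\epsilon_\star}.$$
Thus $Q\le\kappa^4|Wk|^2/\epsilon_\star$. Together with (7) and the bound $Q\le|Wk|^2/\epsilon$ for $\epsilon>0$, this proves (13). ∎

## Appendix E. Proof of Theorem 5

A Label Cover instance consists of a biregular bipartite graph on $U\cup V$, an alphabet $\Sigma$, and maps $\pi_{uv}:\Sigma\to\Sigma$ on the edges. Its value, val, is the largest fraction of edges with $\pi_{uv}(f(u))=f(v)$ over all labelings $f$. Let $r$ be the degree on $V$, and put $Y=|V|r^2\ge1$. We use two known facts.

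1. For every fixed $\tau\in(0,1)$, it is NP-hard to distinguish $\mathrm{val}=1$ from $\mathrm{val}\le\tau$. This is the PCP theorem combined with parallel repetition [18], in the regular form of [19].
2. If $y_{u,i}\in\mathcal L_2^+$ satisfy $\|\sum_iy_{u,i}\|\le1$ for every $u\in U$, then
$$\sum_{v\in V}\sum_{l\in\Sigma}\Big\|\sum_{u\sim v}\ \sum_{i:\,\pi_{uv}(i)=l}y_{u,i}\Big\|^2\le2Y\sqrt{\mathrm{val}} . \tag{20}$$
This is the bound $\mathrm{val}_+^2\le2\sqrt{\mathrm{val}}$ of Dinur and Steurer [20, Theorem 1.10]. It is stated there for finite measure spaces, and extends to $\mathcal L_2^+$ by approximation from below with simple functions.

*Construction.* Take attack nodes $U\times\Sigma$, monitor nodes $U$ and further nodes $V\times\Sigma$. Disjoint copies preserve val, so we may assume $N\ge\max\{2,\tau^{-1/2}\}$ and $\alpha\ge2$. Let $A_0$ have weight $1/N$ from $(u,i)$ to $u$, and weight $1$ from $(u,i)$ to $(v,\pi_{uv}(i))$ for each $v\sim u$. Set
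$$\nu=\frac1{9N^4},\qquad A=\nu A_0+\nu^2(\mathbf 1\mathbf 1^\top-I),\qquad D=W=I,\qquad\epsilon=1,\qquad\delta_m=\frac{2\nu}N .$$
The graph is complete. The row sums and the spectral norm of $A$ are at most $2\nu N\le1/2$, so $\theta_i\ge1/2$ and $dT_W\le2$. The rows of $B$ indexed by $\mathcal A$ form the nonsingular matrix $\nu^2(\mathbf 1\mathbf 1^\top-I)$.

We have
$$(s+1)K(s)=B+\big((s+1)I-A\big)^{-1}AB .$$
On the imaginary axis, $K(s)/\nu$ therefore differs from $A_0E_{\mathcal A}/(s+1)$ by at most $\nu N+8\nu N^2\le N^{-2}$ in spectral norm. Let $y=\phi_1*\zeta$. Under the energy bound, $\|\zeta\|\le\sqrt N$, so
$$\|x/\nu-A_0E_{\mathcal A}y\|\le1/N . \tag{21}$$

*Case $\mathrm{val}=1$.* Let $f$ satisfy all edges. Apply the same unit-energy slow attack at each node $(u,f(u))$, and no attack elsewhere. By (21), this attack is stealthy. The component of $A_0E_{\mathcal A}y$ at each node $(v,f(v))$ has norm tending to $r$. Hence
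$$\sqrt Q/\nu\ge\sqrt Y-1/N\ge\sqrt Y/2 .$$

*Case $\mathrm{val}\le\tau$.* By (21), every feasible attack has $\|\sum_iy_{u,i}\|\le3$ for all $u$. The monitor components of $A_0E_{\mathcal A}y$ then have total energy at most $9/N$. By (20), the other components have total energy at most $18Y\sqrt\tau$. Hence
$$\sqrt Q/\nu\le\big(18Y\sqrt\tau+9/N\big)^{1/2}+1/N\le7\sqrt Y\,\tau^{1/4}.$$

The values of $Q$ in the two cases differ by a factor of at least $1/(196\sqrt\tau)$. This exceeds any given constant when $\tau$ is small enough, and the construction takes polynomial time. ∎
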